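# Dynamical Behaviour of a Large Complex System with Long-Tailed Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting distribution, at fixed times, of the coordinates of the system $x'=-\kappa x+Ax$ when the random interactions have long tails. Suppose first that the entries of $A$ are i.i.d. with a power tail of index $\alpha<2$ (centred if $\alpha>1$, symmetrically distributed if $\alpha=1$), divided by $(n\log n)^{1/\alpha}$. For spread-out initial data, the rescaled deviations from free motion follow an explicit $\alpha$-stable process. At the critical damping the system is weakly stable exactly when $\alpha\ge1$. Suppose next that $A$ is a Wigner matrix with centred entries $W$ of finite variance, and $x(0)=(1,\dots,1)$. Then the known Gaussian law holds if and only if $P\{|W|>u\}=o(u^{-4}\log^4u)$. For tails asymptotic to $cu^{-4}\log^4u$ it breaks down at a Weibull distributed time, and we identify the law that replaces it.

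## 1 Introduction

May's model [1] of a large complex system is the equation

$$x'=-\kappa x+Ax,\qquad x\in\mathbb R^n,\tag{1.1}$$

with a real damping $\kappa$ and a matrix $A$ of normalized random interactions $W_{ij}$. Feng, Shcherbina and Tirozzi [2] described its state by the counting measure

$$\mathcal N_n(t)=n^{-1}\sum_{i=1}^n\delta_{x_i(t)}.\tag{1.2}$$

They took $A_{ij}=n^{-1/2}W_{ij}$, with centred entries having stretched exponential tails, and $x(0)=\mathbf 1=(1,\dots,1)$. For both i.i.d. and symmetric $A$ they proved that $\mathcal N_n(t)$ becomes non-random and Gaussian, and they mentioned long tails as a possible extension. Our question is: *how long can the tail be before this law fails, and what takes its place?*

Gaussian limits for random linear systems go back to Geman and Hwang [3]. Dembo and Gheissari [4] proved universality for a wide class of such systems with exponential tails. Erdős, Krüger and Renfrew [5] proved that, for light tails, the squared norm of the critical non-symmetric system decays as $t^{-1/2}$.

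For tail index $\alpha<2$, Touboul [6] conjectured a stable mean-field limit for networks coupled through a *bounded* function. His normalization is $n^{1/\alpha}$, which is also that of the limiting spectral distribution [7]. For (1.1) the corresponding self-consistent equation would contain the $\alpha$-th moment of an $\alpha$-stable variable, which is infinite. An extra factor $(\log n)^{1/\alpha}$ is known when a new independent matrix is used at each step: see Bordino, Favaro and Fortini [8] for feed-forward networks, and Xie, Mihalas and Kuśmierz [9]. In [9] a single fixed matrix is treated by simulation only.

For symmetric matrices with long tails, the extreme eigenvalues come from the largest entries [10, 11]. Edge universality holds exactly when $u^4P\{|W|>u\}\to0$ [12]. This condition turns out not to be the one that governs (1.2).

The answer depends on the symmetry of $A$. For i.i.d. entries, finite variance suffices for the Gaussian law. For a power tail of index $\alpha<2$, under the conditions of Section 2, we obtain after rescaling a stable law of width

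$$\sigma_\alpha(t)=e^{-\alpha\kappa t}\sum_{m=1}^\infty\Big(\frac{(wt)^m}{m!}\Big)^{\alpha}.\tag{1.3}$$

Here $w$ is the scale of the entries, and the width is the $\alpha$-th power of the scale parameter. At $\alpha=2$, (1.3) is the variance found in [2], so the definition given there extends as follows.

**Definition 1.** The system is *weakly stable* if the width of its limit law stays bounded as $t\to\infty$.

For symmetric $A$ the Gaussian law fails much earlier, at the tail $u^{-4}\log^4u$. One pair of units then takes over the whole system at a random time. After that time the distribution of the individual $W_{ij}$ becomes visible in (1.2).

In the non-symmetric case we expand the determinant and the adjugate of $I-zA$. Bounding the coefficients of the determinant in $L^2$ is an idea we take from Bordenave, Chafaï and García-Zelada [13], who credit Basak and Zeitouni. We work in $L^p$ with $\alpha-p$ of order $1/\log n$, and use a cavity argument that removes a block of rows at once. In the symmetric case we combine truncation with perturbation theory around the largest entry.

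## 2 Results

Let $W$ be a real random variable whose law does not depend on $n$. We use the following conditions, with $w>0$ and $\beta\in[-1,1]$.

- $(H_2)$: $EW=0$ and $EW^2=w^2$. In this case put $\beta=0$.
- $(H_\alpha)$, $0<\alpha<2$: $u^\alpha P\{\pm W>u\}\to\frac{1\pm\beta}2w^\alpha$ as $u\to\infty$. In addition, $EW=0$ if $\alpha>1$, and the law of $W$ is symmetric if $\alpha=1$.

We begin with the case where all $W_{ij}$ are independent copies of $W$, and

$$A_{ij}=(nL)^{-1/\alpha}W_{ij},\qquad L=\log n\ \ (\alpha<2),\qquad L=1\ \ (\alpha=2).\tag{2.1}$$

For $\gamma\in[-1,1]$ let $S_\gamma$ be the stable law with characteristic function $e^{-\psi_\gamma}$, where

$$\psi_\gamma(u)=\omega_\alpha|u|^\alpha\big(1-\mathrm i\gamma\tan(\pi\alpha/2)\operatorname{sgn}u\big),\qquad\omega_\alpha=\Gamma(1-\alpha)\cos(\pi\alpha/2).$$

For $\alpha=1,2$ we omit the imaginary part, read every $\gamma$ as $0$, and put $\omega_1=\pi/2$, $\omega_2=1/2$. The law $S_\gamma$ satisfies $(H_\alpha)$ with $w=1$ and $\beta=\gamma$.

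Write $\|q\|_\alpha^\alpha=\sum_i|q_i|^\alpha$. We take a non-random initial vector $x(0)=\xi\neq0$ such that

$$\frac{\|\xi\|_\infty}{\|\xi\|_\alpha}\to0,\qquad\frac{\sum_i|\xi_i|^\alpha\operatorname{sgn}\xi_i}{\|\xi\|_\alpha^\alpha}\to\beta_0,\tag{2.2}$$

and put $s_n=(nL)^{-1/\alpha}\|\xi\|_\alpha$. For $\xi=\mathbf 1$ we have $\beta_0=1$ and $s_n=L^{-1/\alpha}$.

**Theorem 1.** *Let $0<\alpha\le2$, and assume $(H_\alpha)$, (2.1) and (2.2). For every $T>0$, the empirical measure of the $n$ paths*

$$X_i(t)=s_n^{-1}\big(x_i(t)-e^{-\kappa t}\xi_i\big)$$

*converges weakly on $C[0,T]$, in probability, to the law of*

$$X(t)=e^{-\kappa t}\sum_{m=1}^\infty\frac{(wt)^m}{m!}Z_m,\tag{2.3}$$

*where the $Z_m$ are independent and $Z_m$ has the law $S_{\beta_0\beta^m}$. For every $t\ge0$, in probability,*

$$\|x(t)\|_\alpha^\alpha/\|\xi\|_\alpha^\alpha\to e^{-\alpha\kappa t}+\sigma_\alpha(t).\tag{2.4}$$

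*If instead the $\xi_i$ are i.i.d., independent of $A$, and satisfy $(H_\alpha)$ with parameters $w_0,\beta_0$, then $\mathcal N_n(t)$ converges in probability to the law of $e^{-\kappa t}\xi_1+w_0X(t)$, with $X$ independent of $\xi_1$.*

**Remark 1.** The variable $X(t)$ is stable with width (1.3). Laplace's method for sums [14, Ch. 8] gives

$$\sigma_\alpha(t)\sim\alpha^{-1/2}(2\pi wt)^{(1-\alpha)/2}e^{\alpha(w-\kappa)t},\qquad t\to\infty.$$

So the system is weakly stable for $\kappa>w$ and is not for $\kappa<w$. *At $\kappa=w$ it is weakly stable if and only if $\alpha\ge1$.* In the critical Cauchy case, $\sigma_1(t)=1-e^{-wt}$ and the $\ell^1$ norm is asymptotically conserved.

Now let $A_{ij}=A_{ji}=n^{-1/2}W_{ij}$, where the $W_{ij}$, $i\le j$, are independent copies of a variable $W$ satisfying $(H_2)$, and let $x(0)=\mathbf 1$. We call this the *symmetric system*. Put $\bar F(u)=P\{|W|>u\}$, and let $Y(t)$ be Gaussian with mean and variance

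$$a_s(t)=\frac{1}{2\pi w^2}\int_{-2w}^{2w}e^{(\lambda-\kappa)t}\sqrt{4w^2-\lambda^2}\,d\lambda,\qquad\sigma_s(t)=a_s(2t)-a_s(t)^2.$$

We use Theorem 2 of [2] only for bounded $W$. It says that $\mathcal N_n(t)$ then converges in probability to the law of $Y(t)$. (The semicircle density is normalized here to have mass one.)

**Theorem 2.** *For the symmetric system the following are equivalent:*

*(i) $\mathcal N_n(t)$ converges in probability to the law of $Y(t)$ for some $t>0$;*

*(ii) the same holds for every $t>0$;*

*(iii) $u^4\bar F(u)/\log^4u\to0$ as $u\to\infty$.*

**Remark 2.** If $\bar F(u)\sim u^{-4}\log^3u$, the largest off-diagonal entry of $A$ tends to infinity in modulus, and hence so does the largest eigenvalue. With probability tending to one, the system is then unstable in May's sense for any fixed $\kappa$. By Theorem 2 it is nevertheless weakly stable for $\kappa\ge2w$.

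To describe the failure of the Gaussian law, let $A_{kl}=\theta M$, $k<l$, be the off-diagonal entry of largest modulus. Here $\theta=\pm1$, and ties are broken in a fixed order. Put

$$\zeta=\frac1{\sqrt{2n}}\sum_{i\ne k,l}(W_{ik}-W_{il}),\qquad T_n=\frac{\log n}{2M},\qquad\Lambda(t)=\frac{e^{(M-\kappa)t}}{M\sqrt n}\times\begin{cases}1,&\theta=1,\\ \zeta/(\sqrt2M),&\theta=-1.\end{cases}$$

Let $d$ be the bounded Lipschitz distance.

**Theorem 3.** *In the symmetric system, let $\bar F$ be regularly varying with $u^4\bar F(u)/\log^4u\to c\in(0,\infty]$. Then for $0<t_0<t_1$, in probability,*

$$\sup_{t_0\le t\le t_1}d\bigg(\frac1n\sum_{i=1}^n\delta_{x_i(t)/(1+|\Lambda(t)|)},\ \operatorname{Law}\Big(\frac{Y(t)+\Lambda(t)(W'+\theta W'')}{1+|\Lambda(t)|}\Big)\bigg)\to0.\tag{2.5}$$

*Here $W',W''$ are copies of $W$, the variables $Y(t),W',W''$ are independent, and the law is taken with $\Lambda(t)$ and $\theta$ held fixed. Moreover, $\zeta$ is asymptotically $N(0,w^2)$, and*

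$$P\{T_n>t\}\to e^{-ct^4/2},\qquad t>0.\tag{2.6}$$

**Remark 3.** We have $\log|\Lambda(t)|=M(t-T_n)+O(\log M)$ in probability. So before $T_n$ the coordinates obey the Gaussian law, and after $T_n$ the numbers $x_i(t)/\Lambda(t)$ obey the law of $W'+\theta W''$. For $c<\infty$ both alternatives have positive limiting probability at every $t>0$, so $\mathcal N_n(t)$ is not self-averaging. For $c=\infty$, which includes power tails of index between $2$ and $4$, only the second occurs.

**Remark 4.** As in [2], $n\to\infty$ is taken before $t\to\infty$. We do not treat non-symmetric matrices outside $(H_\alpha)$, or symmetric matrices with entries of infinite variance.

## 3 Proofs

**Remark 5.** After multiplying $x(t)$ by $e^{\kappa t}$ and rescaling time, we may take $\kappa=0$ and $w=1$. Below, $n$ is large and constants $C$ do not depend on $n$. The symbols $O_P,o_P$ denote bounds in probability, and "whp" means with probability tending to one.

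*Proof of Theorem 1*

By linearity assume $\|\xi\|_\alpha=1$. Put $b=(nL)^{1/\alpha}$ and $v_m=A^m\xi$. Let $W_i=(W_{i1},\dots,W_{in})$, so that $A_i=W_i/b$ is the $i$-th row of $A$. Then

$$X_i(t)=\sum_{m\ge0}\frac{t^{m+1}}{(m+1)!}W_iv_m.\tag{3.1}$$

Condition $(H_\alpha)$ gives the classical expansion [15, §2.6]

$$\phi(u):=Ee^{\mathrm iuW}=1-\psi_\beta(u)+o(|u|^\alpha),\qquad u\to0.\tag{3.2}$$

Hence $|1-Ee^{\mathrm iuW_iq}|\le C|u|^\alpha\|q\|_\alpha^\alpha$ for non-random $q\in\mathbb R^n$. The truncation inequality for characteristic functions yields

$$P\{|W_iq|>\lambda\}\le C\min\{1,\lambda^{-\alpha}\|q\|_\alpha^\alpha\}.\tag{3.3}$$

Let $p=2$ if $\alpha=2$, and $p=\alpha(1-1/\log n)$ otherwise. In the second case $E|W|^p\le C/(\alpha-p)\le CL$ and $b^{-p}\le C/(nL)$. Using also Hölder's inequality, we get in both cases

$$E|A_{11}|^p\le C/n,\qquad\|q\|_\alpha^p\le\|q\|_p^p\le e\|q\|_\alpha^p.\tag{3.4}$$

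For real $u,u'$ we have $E|u+u'A_{11}|^p\le|u|^p+2|u'|^pE|A_{11}|^p$. If $\alpha\le1$ this is subadditivity. If $\alpha>1$ it follows from $EW=0$ and the inequality

$$|u+s|^p\le|u|^p+p|u|^{p-1}s\operatorname{sgn}u+2|s|^p,\qquad1<p\le2,$$

as in the von Bahr–Esseen bound. Induction on the number of variables now gives, for every multilinear polynomial in the entries of $A$,

$$E\Big|\sum_Sc_S\prod_{(i,j)\in S}A_{ij}\Big|^p\le\sum_S|c_S|^p(C/n)^{|S|}.\tag{3.5}$$

The vectors $v_m$ are not multilinear, so we pass to

$$D(z)=\det(I-zA)=\sum_kD_kz^k,\qquad N(z)=\operatorname{adj}(I-zA)\,\xi=\sum_kN_kz^k.$$

Then $N(z)=D(z)\sum_mv_mz^m$, $N_0=\xi$ and $N_{k+1}=AN_k+D_{k+1}\xi$. A superscript $J\subset\{1,\dots,n\}$ means that the rows of $A$ with indices in $J$ are replaced by zero.

**Lemma 1.** *For all $k\ge0$, $J'\subset J$ and $i$,*

$$E|D_k|^p\le C^k,\qquad E\|N_k^J\|_p^p\le C^{k+1},\qquad E\|N_k^{J'}-N_k^J\|_p^p\le C^{k+1}|J|/n,\tag{3.6}$$

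$$W_iN_k=W_iN_k^{\{i\}}.\tag{3.7}$$

*Proof of Lemma 1*

The coefficient $D_k$ is a signed sum over collections of disjoint directed cycles with $k$ edges in total. There are at most $n^k$ of these, so (3.5) gives the first bound.

Similarly, $(N_k)_i$ is a sum over configurations with $k$ edges. Each consists of a self-avoiding path from $i$ to some $j$, possibly of length zero, and disjoint cycles that avoid the path. Its coefficient is $\pm\xi_j$. For fixed $i$, different configurations have different edge sets.

For fixed $j$ there are at most $(k+1)n^k$ configurations, counting all $i$. Each uses $k$ rows, none of them row $j$. By symmetry, the fraction that use a row from $J$ is at most $k|J|/(n-1)$. Setting rows to zero only deletes configurations. So (3.5) and $\|\xi\|_p^p\le e$ give the other two bounds.

For small $z$ put $G=(I-zA)^{-1}$ and $\tau=1-zA_iG^{\{i\}}e_i$. Since $A=A^{\{i\}}+e_iA_i$, we have $D=\tau D^{\{i\}}$ and $\tau A_iG=A_iG^{\{i\}}$. Thus $DA_iG\xi=D^{\{i\}}A_iG^{\{i\}}\xi$, which is (3.7). $\square$

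The vector $N_k^{\{i\}}$ is independent of $W_i$. So (3.3)–(3.7) imply

$$E\|AN_k\|_p^p\le C^{k+1},\qquad P\{|W_iN_k|>\lambda\}\le C^{k+1}\lambda^{-p}.\tag{3.8}$$

Fix $i$ and a large $R$. By Markov's inequality, outside an event whose probability tends to zero as $R\to\infty$, uniformly in $n$ and $i$,

$$|D_k|\le R^k,\qquad\|N_k\|_\alpha\le R^{k+1},\qquad|W_iN_k|\le R^{k+1}\qquad\text{for all }k.$$

The coefficients $D'_k$ of $1/D(z)$ then satisfy $|D'_k|\le(2R)^k$, by induction. Since $v_m=\sum_{k\le m}D'_kN_{m-k}$, outside the same event

$$|W_iv_m|+\|v_m\|_\alpha\le(CR)^{m+1}\qquad\text{for all }m.\tag{3.9}$$

This controls the tail of (3.1). The next lemma determines its first terms. Write $\Psi_\gamma(q)=\sum_j\psi_\gamma(q_j)$.

**Lemma 2.** *Fix $\gamma\in[-1,1]$ and real $c',c_0,\dots,c_r$, and let $y=\sum_{m\le r}c_mv_m$. Let $\chi_i$ be non-random complex numbers with $|\chi_i|\le1$, which may depend on $n$. Then*

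$$\Psi_\gamma(c'\xi+Ay)-\Psi_\gamma(c'\xi)-\Psi_{\gamma\beta}(y)=o_P(1),\tag{3.10}$$

$$n^{-1}\sum_i\chi_i\big(e^{\mathrm iW_iy}-e^{-\Psi_\beta(y)}\big)=o_P(1).\tag{3.11}$$

*Proof of Lemma 2*

By homogeneity and continuity, for every $\varepsilon>0$,

$$|\psi_\gamma(u+s)-\psi_\gamma(u)|\le\varepsilon|u|^\alpha+C_\varepsilon|s|^\alpha.\tag{3.12}$$

So $\Psi_\gamma$ is uniformly continuous on $\ell^\alpha$ balls, uniformly in $n$.

It suffices to prove the lemma for $y=\sum_{k\le r}c_kN_k$. Indeed, by (3.6) and (3.8), the quantities $\|N_k\|_\alpha$, $\|AN_k\|_\alpha$ and $n^{-1}\sum_i|W_iN_k|^{\alpha/4}$ are $O_P(1)$. The left sides of (3.10) and (3.11) are therefore equicontinuous in probability as functions of $(c_0,\dots,c_r)$ on compact sets. Convergence for fixed coefficients thus implies locally uniform convergence. We may then substitute the $O_P(1)$ random coefficients that express the $v_m$ through the $N_k$.

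Split $\{1,\dots,n\}$ into $K=\lfloor\log\log n\rfloor$ blocks $J$ whose sizes differ by at most one. Put $y^J=\sum_kc_kN_k^J$, and $U_i=W_iy^J$ for $i\in J$. Let $E_J$ be the expectation over the rows in $J$. Under $E_J$ the $U_i$, $i\in J$, are i.i.d.

By (3.7), $W_iy-U_i=W_i(y^{\{i\}}-y^J)$, and the vector in brackets is independent of $W_i$. Hence

$$E\|y-y^J\|_p^p\le\frac CK,\qquad E\|Ay-U/b\|_p^p\le\frac CK,\qquad P\{|W_iy-U_i|>\varepsilon\}\le\frac{C_\varepsilon}K.\tag{3.13}$$

In particular, $\|U/b\|_\alpha$, $\sum_J\|y-y^J\|_\alpha^\alpha$ and $\max_J\|y^J\|_\alpha$ are $O_P(1)$. We claim that

$$\|U/b\|_\infty=o_P(1),\tag{3.14}$$

$$\Psi_\gamma(c'\xi+U/b)=\Psi_\gamma(c'\xi)+\Psi_\gamma(U/b)+o_P(1),\tag{3.15}$$

$$\Psi_\gamma(U/b)=\sum_J\frac{|J|}n\Psi_{\gamma\beta}(y^J)+o_P(1).\tag{3.16}$$

In proving these we may assume $\|y^J\|_\alpha\le R$ for a fixed $R$. Replacing $y^J$ by zero when this bound fails preserves the independence, and for large $R$ it changes nothing outside an event of small probability.

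Suppose first that $\alpha=2$. The variables $(W_1q)^2$ with $\|q\|_2\le R$ are uniformly integrable. To see this, split $W$ into a bounded centred part and a centred part of small variance; the first part contributes a sum with bounded fourth moment. Uniform integrability gives (3.14) by a union bound. It gives (3.16) by the $L^1$ law of large numbers, uniformly over the blocks. The error in (3.15) is $c'n^{-1/2}\sum_i\xi_iU_i$, whose $L^2$ norm is at most $CKn^{-1/2}$.

Suppose now that $\alpha<2$. By (3.3), conditionally on $y^J$,

$$P\{|U_i/b|^\alpha>u\}\le C/(1+nLu).\tag{3.17}$$

A union bound gives (3.14). Integrating (3.17) and using concavity, we find

$$E\sum_i\min(|\xi_i|,|U_i/b|)^\alpha\le\frac C{nL}\sum_i\log(1+nL|\xi_i|^\alpha)\le\frac{C\log(1+L)}L\to0.$$

This proves (3.15): apply (3.12) in each coordinate, taking for $s$ the smaller of the two summands.

For (3.16), put $F_i=1-e^{-\psi_\gamma(U_i/b)}$. Then

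$$\Big|\Psi_\gamma(U/b)-\sum_iF_i\Big|\le C\|U/b\|_\infty^\alpha\|U/b\|_\alpha^\alpha=o_P(1).$$

By (3.17), $E_J|F_i|^2\le C/(nL)$. So the $L^2$ norm of $\sum_J\sum_{i\in J}(F_i-E_JF_i)$ is at most $C(K/L)^{1/2}$, which tends to zero.

It remains to compute the mean. If $Z$ is an independent variable with law $S_\gamma$, Fubini's theorem gives

$$E_JF_i=E_Z\Big\{1-\prod_j\phi(Zy_j^J/b)\Big\}.$$

The event $|Z|^\alpha>n\sqrt L$ contributes $o(1/n)$. Off this event $\|Zy^J/b\|_\alpha^\alpha\le R^\alpha L^{-1/2}$. There, by (3.2), the expression in braces equals $(nL)^{-1}\big(\Psi_\beta(Zy^J)+o(1)|Z|^\alpha\big)$, with a uniform $o(1)$. Finally,

$$E\{|Z|^\alpha;\ \pm Z>0,\ |Z|^\alpha\le n\sqrt L\}=\Big(\frac{1\pm\gamma}2+o(1)\Big)L,$$

$$\frac{1+\gamma}2\psi_\beta(u)+\frac{1-\gamma}2\psi_\beta(-u)=\psi_{\gamma\beta}(u).$$

Hence $nE_JF_i=\Psi_{\gamma\beta}(y^J)+o(1)$ uniformly, and (3.16) follows.

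By (3.12) and (3.13) we may replace $U/b$ by $Ay$, and each $y^J$ by $y$, in (3.15) and (3.16). This gives (3.10).

For (3.11), observe that (3.13) and (3.14) give $\|AN_k\|_\infty=o_P(1)$ for each $k$. The recursion for $N_k$ and (2.2) then give $\|y\|_\infty=o_P(1)$. By (3.13), also $\max_JP\{\|y^J\|_\infty>\varepsilon\}\to0$. So (3.2) and (3.12) show that

$$E_Je^{\mathrm iU_i}-e^{-\Psi_\beta(y)}=\prod_j\phi(y_j^J)-e^{-\Psi_\beta(y)}\to0$$

in $L^1$, uniformly in $J$. The average of $\chi_ie^{\mathrm iU_i}$ over $J$ has conditional variance at most $1/|J|$. Together with the last bound in (3.13), this proves (3.11). $\square$

By (2.2), $\Psi_\gamma(c'\xi)\to\psi_{\gamma\beta_0}(c')$. Induction on $r$ in (3.10) therefore gives, in probability,

$$\Psi_\gamma\Big(\sum_{m=0}^rc_mv_m\Big)\to\sum_{m=0}^r\psi_{\gamma\beta_0\beta^m}(c_m).\tag{3.18}$$

Take $\gamma=\beta$ here and $\chi_i=1$ in (3.11). The empirical characteristic function of the vectors $(W_iv_0,\dots,W_iv_r)$ then converges in probability to that of $(Z_1,\dots,Z_{r+1})$, and so the empirical laws converge.

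The series (2.3) converges locally uniformly almost surely, by the Borel–Cantelli lemma. By (3.9) we may let $r\to\infty$ in (3.1), which proves the first assertion. Taking real parts in (3.18) with $c_m=t^m/m!$, and using (3.9) again, proves (2.4).

For i.i.d. initial data, the weak law of large numbers gives $s_n\to w_0$ and (2.2) in probability. (For $\alpha=2$ the value of the second limit in (2.2) plays no role.) Pass to subsequences along which these limits hold almost surely, and condition on $\xi$. Apply (3.11) with $\chi_i=e^{\mathrm iu\xi_i}$, where the $\xi_i$ are the original, unnormalized values. It shows that the joint empirical law of $(\xi_i,X_i)$ converges to the product law. Since $x_i=\xi_i+s_nX_i$, the last assertion follows. $\square$

*Proof of Theorem 2*

From now on $\|\cdot\|$ is the Euclidean or operator norm. The distance $d$ between the empirical laws of $q,q'\in\mathbb R^n$ is at most $n^{-1/2}\|q-q'\|$.

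We use a bound of Bandeira and van Handel [16, Corollary 3.12 and Remark 3.13]. Let $V$ be symmetric, with independent centred entries on and above the diagonal, $EV_{ij}^2\le s^2/n$ and $|V_{ij}|\le h$. Then, for a universal $C$,

$$P\{\|V\|>C(s+h\sqrt{\log n})\}\le1/n.\tag{3.19}$$

Let $h=h_n$ satisfy

$$n^2\bar F(h\sqrt n)\le n^{1/4}.\tag{3.20}$$

Form a symmetric matrix $\hat A$ by replacing each entry with $|A_{ij}|>h$ by an independent sample from the law of $A_{11}$ conditioned on $|A_{11}|\le h$. The entries of $\hat A$ are i.i.d. up to symmetry, and are independent of the set of replaced positions.

By the Cauchy–Schwarz inequality, $\|E\hat A\|\le2(n\bar F(h\sqrt n))^{1/2}\to0$. By (3.20), whp no diagonal entry is replaced and no row has two replaced entries, so that $\|A-\hat A\|\le M+h$. Together with (3.19), this shows that whp every principal submatrix $B$ of $A$ satisfies

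$$\|B\|\le\max_{i\ne j}|B_{ij}|+C(1+h\sqrt{\log n}).\tag{3.21}$$

**Lemma 3.** *Let $\bar F(u)=O(u^{-4}\log^4u)$, $0<\delta<1/20$, $h=n^{-\delta}$ and $\hat x(t)=e^{t\hat A}\mathbf 1$. Then $\|\hat A\|\le C$ whp, the empirical law of $\hat x(t)$ converges in probability to the law of $Y(t)$, and for every $t_1$*

$$\sup_{0\le t\le t_1}e^{-tM}\|x(t)-\hat x(t)\|=O_P(n^{3\delta}).\tag{3.22}$$

*Proof of Lemma 3*

Here $n^2\bar F(h\sqrt n)\le n^{5\delta}$, so (3.20) holds and (3.19) bounds $\|\hat A\|$.

Let $A^R$ be the matrix built from the centred versions of $W_{ij}1_{\{|W_{ij}|\le R\}}$, and put $\varepsilon_R^2=E\{W^2;|W|>R\}$. Since $nE(\hat A_{11}-A_{11})^2\to0$, (3.19) gives $\|\hat A-A^R\|\le C\varepsilon_R+o_P(1)$. Hence

$$n^{-1/2}\|\hat x(t)-e^{tA^R}\mathbf 1\|\le C(t)\varepsilon_R+o_P(1).$$

Apply [2, Theorem 2] to $A^R$ and let $R\to\infty$. This gives the limit law of $\hat x(t)$.

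Let $H$ be the set of rows containing a replaced entry. It is independent of $\hat A$, and $P\{i\in H\}\le n^{5\delta-1}$. Conditioning on $\hat A$, we get $\int_0^{t_1}\sum_{i\in H}\hat x_i(s)^2ds=O_P(n^{5\delta})$. Now write

$$x(t)-\hat x(t)=\int_0^te^{(t-s)A}(A-\hat A)\hat x(s)\,ds.$$

The matrix $A-\hat A$ acts only on the coordinates in $H$. Whp its norm is at most $M+1$, and $\|A\|\le M+C$. A union bound gives $M=O_P(\log n)$, and (3.22) follows. $\square$

Under (iii), a union bound gives $M=o_P(\log n)$. Then $\|x(t)-\hat x(t)\|=o_P(\sqrt n)$ by (3.22), which proves (ii). Clearly (ii) implies (i). For the remaining implication we find the effect of one large entry.

**Lemma 4.** *Assume only $(H_2)$. Replace $A_{12}=A_{21}$ by a non-random number $\theta\mu$, where $\theta=\theta_n=\pm1$ and $\mu=\mu_n\to\infty$. Let $B=(A_{ij})_{i,j\ge3}$ and $a_j=(A_{ij})_{i\ge3}$ for $j=1,2$, and put*

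$$a=\frac{a_1+\theta a_2}{\sqrt2},\qquad\rho=\begin{cases}\sqrt2/\mu,&\theta=1,\\ \langle a,\mathbf 1\rangle/\mu^2,&\theta=-1.\end{cases}$$

*Fix $0<\varepsilon<1$ and $0<t_0<t_1$. On the event $\|B\|\le(1-\varepsilon)\mu$,*

$$\sup_{t_0\le t\le t_1}e^{-t\mu}\big\|(x_i(t))_{i\ge3}-e^{tB}\mathbf 1-\rho e^{t\mu}a\big\|=o_P(|\rho|).\tag{3.23}$$

*Proof of Lemma 4*

All estimates are made on the stated event. We regard vectors of $\mathbb R^{n-2}$ as vectors of $\mathbb R^n$ whose first two coordinates vanish. By the central limit theorem $\langle a,\mathbf 1\rangle$ is asymptotically standard normal, so $1/|\rho|=O_P(\mu^2)$.

Write $A=A_0+\Delta$, where $A_0$ keeps only $B$ and the two entries $\theta\mu$. Then $\|\Delta\|=O_P(1)$. The vector $g=(e_1+\theta e_2)/\sqrt2$ satisfies $A_0g=\mu g$, and the other eigenvalues of $A_0$ are at most $(1-\varepsilon)\mu$. So the top eigenvalue of $A$ is $\lambda=\mu+O_P(1)$, and whp all others are below $\mu'=(1-\varepsilon/2)\mu$.

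Let $Q$ be the projection onto $g^\perp$. The operator $\mathcal R=(\lambda-QAQ)^{-1}$ on $g^\perp$ has norm $O_P(1/\mu)$, and $v=g+\mathcal RQ\Delta g$ is a top eigenvector. We have

$$\Delta g=a+O_P(n^{-1/2}),\qquad\mathcal Ra=\lambda^{-1}(a+\mathcal RQAa).$$

Also $\|Aa\|=O_P(1)$, because $E\|Ba\|^2\le1$. Therefore

$$\|v-g-a/\mu\|=o_P(1/\mu),\qquad\lambda=\mu+\langle\Delta g,v\rangle=\mu+o_P(1).\tag{3.24}$$

The vector $r(t)=x(t)-e^{tB}\mathbf 1$ solves

$$r'=Ar+f,\qquad r(0)=e_1+e_2,\qquad f(s)=\sum_{j=1,2}\langle a_j,e^{sB}\mathbf 1\rangle e_j.$$

Since $a_1,a_2$ are independent of $B$,

$$E\{\|f(s)\|^2\mid B\}\le2e^{2s\|B\|},\qquad E\{\|f(s)-f(0)\|^2\mid B\}\le2s^2e^{2s\|B\|}\|B\mathbf 1\|^2/n.$$

As $E\|B\mathbf 1\|^2\le n$, it follows that

$$\int_0^\infty e^{-s\mu'}\|f(s)\|\,ds=O_P(\mu^{-1}),\qquad\int_0^\infty e^{-s\mu'}\|f(s)-f(0)\|\,ds=O_P(\mu^{-2}).$$

By the first bound, the component of $r(t)$ orthogonal to $v$ has norm $O_P(e^{t\mu'})=o_P(|\rho|)e^{t\mu}$, uniformly for $t\ge t_0$. By the second bound and (3.24), uniformly for $t\ge t_0$,

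$$e^{-t\lambda}\langle v,r(t)\rangle=\langle v,e_1+e_2\rangle+\int_0^te^{-s\lambda}\langle v,f(s)\rangle\,ds=\frac{1+\theta}{\sqrt2}+\frac{\langle a,\mathbf 1\rangle}\mu+o_P(\mu^{-1}).$$

The right side is $\mu\rho(1+o_P(1))$. Multiplying by $e^{t\lambda}v/\|v\|^2$ and using (3.24) gives (3.23). $\square$

We need this lemma at a random position. Suppose that $m\to\infty$ and $n^2\bar F(m\sqrt n)=O(1)$. Let the events $\mathcal B_{kl}$ be obtained from $\mathcal B_{12}$ by relabelling, and let $P\{\mathcal B_{12}\mid A_{12}=s\}\to0$ uniformly in $|s|>m$. Then

$$P\{\exists\,k<l:\ |A_{kl}|>m\text{ and }\mathcal B_{kl}\text{ occurs}\}\le n^2\bar F(m\sqrt n)\,o(1)\to0.\tag{3.25}$$

Lemma 4 holds for every sequence $\theta_n\mu_n$, so it has this uniformity. The same is true of any estimate that does not involve $A_{12}$, such as a law of large numbers for the pairs $(W_{i1},W_{i2})$, $i\ge3$.

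Now let $(k,l)$ be the position of the largest entry, and let $B$ be $A$ without the rows and columns $k,l$. With $\mu=M$ we have $\rho e^{tM}/\sqrt{2n}=\Lambda(t)$. So on the event $\{M>m,\ \|B\|\le(1-\varepsilon)M\}$, uniformly in $t\in[t_0,t_1]$,

$$x_i(t)=(e^{tB}\mathbf 1)_i+\Lambda(t)(W_{ik}+\theta W_{il})+q_i(t),\qquad i\ne k,l,\tag{3.26}$$

$$n^{-1/2}\|q(t)\|=o_P(|\Lambda(t)|),\qquad|\Lambda(t)|^{-1}=O_P(M^2\sqrt n\,e^{-tM}).\tag{3.27}$$

Suppose that (iii) fails, and fix $t>0$. There are $c_0>0$ and $u_j\to\infty$ with $\bar F(u_j)\ge c_0u_j^{-4}\log^4u_j$. Since $\bar F$ may be irregular, we choose $y_j\le u_j$ with

$$y_j^5\bar F(y_j)\ge\tfrac12\sup_{0<u\le u_j}u^5\bar F(u).$$

Then $y_j\to\infty$, and

$$\bar F(y_j)\ge\tfrac12c_0y_j^{-4}\log^4y_j,\qquad\bar F(u)\le2(y_j/u)^5\bar F(y_j)\quad(0<u\le y_j).\tag{3.28}$$

Take the sequence of dimensions $n=\lfloor\eta\bar F(y_j)^{-1/2}\rfloor$, and put $m=y_j/\sqrt n$. The first inequality in (3.28) gives $m\ge(c_0/2\eta^2)^{1/4}\log y_j$. In particular $y_j\ge\sqrt n$ eventually. We can thus fix $\eta\le1/8$ so small that $tm\ge8\log n$.

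We have $n^2\bar F(m\sqrt n)\to\eta^2$ and $n^2\bar F(m\sqrt n/2)\le64\eta^2\le1$. So with probability at least $\eta^2/5$, one entry above the diagonal exceeds $m$ in modulus and all others are at most $m/2$ in modulus.

By (3.28), $h=mn^{-1/40}$ satisfies (3.20). On the event just described, (3.21) therefore gives $\|B\|\le3M/4$, up to probability $o(1)$. Then (3.27) shows that $|\Lambda(t)|\to\infty$ in probability, and that

$$n^{-1/2}\|e^{tB}\mathbf 1\|\le e^{3tM/4}=o_P(|\Lambda(t)|).$$

By (3.26), the empirical law of $x_i(t)/\Lambda(t)$ approaches that of $W'+\theta W''$, which is not concentrated at zero. So with probability bounded below, a positive fraction of the mass of $\mathcal N_n(t)$ escapes to infinity. Thus (i) fails. $\square$

*Proof of Theorem 3*

For fixed $s>0$ we have $n^2\bar F(s\sqrt n\log n)\to c/(2s)^4$. There are $\binom n2$ independent entries above the diagonal, so taking $s=1/(2t)$ gives (2.6).

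The index of regular variation of $\bar F$ lies in $[-4,-2]$. Choose $m=m_n$ with $n^2\bar F(m\sqrt n)\to1$. Then $m/\log n\to c^{1/4}/2\in(0,\infty]$. By Potter's bounds, $h=mn^{-1/40}$ satisfies (3.20).

Let $M'$ be the second largest modulus above the diagonal. The pair $(M/m,M'/m)$ converges in law to the two largest points of a Poisson process on $(0,\infty)$ with infinite, non-atomic intensity [17]. So for small $\varepsilon$ the event

$$\{M>\varepsilon m,\ M'\le(1-2\varepsilon)M\}$$

has limiting probability as close to one as we wish. We work on this event. By (3.21), whp $\|B\|\le(1-\varepsilon)M$, so (3.25)–(3.27) apply with $\varepsilon m$ in place of $m$.

Given $(k,l)$ and $A_{kl}$ with $M>\varepsilon m$, the joint law of the $2(n-2)$ entries in $\zeta$ is within total variation distance $2n\bar F(\varepsilon m\sqrt n)\to0$ of their unconditioned law. This proves the asymptotic normality of $\zeta$.

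If $c=\infty$, then $M/\log n\to\infty$. By (3.27), both $1$ and $n^{-1/2}\|e^{tB}\mathbf 1\|\le e^{(1-\varepsilon)tM}$ are $o_P(|\Lambda(t)|)$, uniformly on $[t_0,t_1]$. So (2.5) follows from (3.26) and the law of large numbers.

Let $c<\infty$, and choose $\delta<1/20$ with $3\delta\log n\le\varepsilon^2t_0m/2$ for large $n$. Apply Lemma 3 to the minor obtained by deleting a fixed pair of indices. Its normalization by $\sqrt n$ instead of $\sqrt{n-2}$ is a negligible change of time. By (3.25) the conclusion holds at the pair $(k,l)$, and with (3.27) it gives

$$n^{-1/2}\|e^{tB}\mathbf 1-\hat x(t)\|=|\Lambda(t)|\,O_P\big(M^2n^{3\delta}e^{-\varepsilon t_0M}\big)=o_P(|\Lambda(t)|),$$

uniformly on $[t_0,t_1]$. We may thus replace $e^{tB}\mathbf 1$ by $\hat x(t)$ in (3.26).

For a fixed pair $(k,l)$, the vector $\hat x(t)$ is independent of the two deleted columns. By Lemma 3 and the conditional law of large numbers, the empirical law of the triples $(\hat x_i(t),W_{ik},W_{il})$ converges in probability to the law of $(Y(t),W',W'')$. The convergence is uniform in $t\le t_1$, because $\|\hat x'(t)\|\le C\sqrt n$ there whp. This statement does not involve $A_{kl}$, so by (3.25) it also holds at the random pair.

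Finally, the map

$$(y,u',u'')\mapsto\frac{y+\Lambda(u'+\theta u'')}{1+|\Lambda|}$$

has Lipschitz constant at most $2$ for all $\Lambda$ and $\theta$. Applying it to the triples and using (3.26) and (3.27) gives (2.5), since the two omitted coordinates contribute only $O(1/n)$. $\square$
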